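\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm P}}
\newcommand{\bn}[1]{\|#1\|_{\cB}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nl}{nl}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\sgn}{sgn}

\title{Effective Width of Directed Acyclic Graphs and a Converse to A Priori Estimates for Neural Networks}
\author{Claude}
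\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer, residual and densely connected networks with $N$ nonlinearities approximate Barron functions with squared error $O(1/N)$ in every dimension. We determine what replaces this rate when the hidden layers form an arbitrary directed acyclic graph. Firstly, we introduce a graph invariant $\kappa$, the effective width, and prove that the dimension-free error is of order $1/\kappa$ up to a factor $\log^2(2N/\kappa)$. Neither the depth nor the weights are restricted. In dimension $d$, graphs with $\kappa=o(d)$ suffer from the curse of dimensionality already for the target $\|x\|_2^2/d$. Secondly, we prove a converse to the a priori estimates for weighted path norm regularization. They hold if and only if a constant fraction of the neurons have private routes from the input and routes to the output through boundedly many nonlinearities. In this sense shortcut connections are necessary as well as sufficient.
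\end{abstract}

\section{Introduction}

A basic question in the theory of deep learning is which networks can learn in high dimension without the \emph{curse of dimensionality} (CoD). A priori estimates give one answer. If the target is a Barron function \cite{Barron}, a suitably regularized network with $N$ nonlinearities, trained on $n$ samples in dimension $d$, has population risk of order at most
\begin{equation}\label{eq:intro}
\frac1N+\sqrt{\frac{\log d}{n}}.
\end{equation}
This was proved by E, Ma and Wu \cite{EMWu} for two-layer networks and by E, Ma and Wang \cite{EMWang} for ResNet.

A second question is what shortcut connections contribute. Li, Luo and Ma \cite{LLM} joined the two questions. They represented a network as a directed acyclic graph (DAG), with the aim of explaining the success or failure of an architecture from its graph. They proved \eqref{eq:intro} for graphs with a particular block structure of shortcuts, including DenseNet. The estimation error can be bounded on every DAG \cite{LLM,Gonon}. For the approximation error, however, the block structure is only a sufficient condition. It does not tell us which graphs fail, or what rate a given graph has.

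In this paper we answer these questions for every ReLU architecture in which each vertex reads either the whole input or none of it. Firstly, we define the \emph{effective width} $\kappa$. It is the largest number of neurons that can be fed from the input along disjoint paths, with none of them blocking all routes from another to the output. Let $\cE(G)$ be the squared approximation error on the Barron ball, in the worst case over dimensions and data distributions. Theorem~\ref{thm:approx} states that
\[
\frac{c}{\kappa\log^2(2N/\kappa)}\le \cE(G)\le \frac{24}{\kappa}
\qquad\text{for every architecture } G.
\]
Some logarithmic factor is unavoidable. The lower bound allows arbitrary real weights, so it applies to every training method and every sample size.

Secondly, we define the \emph{shortcut widths} $\tau_J$, which only admit routes through at most $J$ nonlinearities. They govern approximation under a bound on the weighted path norm (Theorem~\ref{thm:norm}). They give an a priori estimate on every graph (Theorem~\ref{thm:apriori}), and this estimate has a converse (Theorem~\ref{thm:converse}): the bound \eqref{eq:intro} holds exactly when $\tau_J$ is proportional to $N$ for a bounded $J$. As an application, we show that shortcuts can reduce the number of neurons needed from exponential in $d$ to independent of $d$.

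The main work is in the lower bounds. We show that a network of small effective width is constant on high-dimensional polytopes of large volume. We then adapt an argument of Rademacher and Vempala \cite{RV} to show that $\|x\|_2^2$ fluctuates on these polytopes. Under a norm constraint, we instead write the gradient of the network as an average over random trees.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and recalls two known estimates. Section~\ref{sec:width} introduces the graph invariants. Section~\ref{sec:main} states the main results, and Section~\ref{sec:proofs} contains the proofs and applications. Section~\ref{sec:conclusion} compares the results with related work.

\section{Preliminaries}\label{sec:prelim}

We write $\Omega=[0,1]^d$ and $\sigma(z)=\max\{z,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Paths are directed and may consist of a single vertex.

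\subsection{Feedforward Neural Networks}

\begin{defi}[Architecture and network]
An \emph{architecture} $G$ is a finite DAG whose vertices are divided into \emph{linear vertices} and \emph{neurons}. It has a linear \emph{output vertex} $t$, reachable from every vertex, and a set of distinguished vertices called \emph{ports}. We denote the number of neurons by $N$, and assume that some neuron is reachable from a port.

In dimension $d$, the parameters $\theta$ consist of a weight $\theta_{vu}$ for each edge $u\to v$, a bias $b_v$ for each vertex, and vectors $w_v\in\R^d$, with $w_v=0$ unless $v$ is a port. The network function is $f(x;\theta)=h_t$, where
\[
z_v=w_v\cdot x+b_v+\sum_{u\to v}\theta_{vu}h_u,
\qquad
h_v=\begin{cases}\sigma(z_v),& v\text{ a neuron},\\ z_v,&v\text{ linear}.\end{cases}
\]
\end{defi}

Thus one architecture defines networks in all dimensions. In the language of \cite{LLM}, a neuron is a nonlinear edge, $N$ is $N_{\mathrm{non}}$, and a port is a node joined to all inputs. A bias is an edge from an extra input equal to $1$. We treat all edges as trainable. Our lower bounds, including Theorem~\ref{thm:converse}, remain valid if some of the $\theta_{vu}$ are frozen.

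\subsection{Barron Space, Path Norm, and Generalization Gap}

The \emph{Barron norm} $\bn{f}$ is the infimum of $\E[\,|a|(\|w\|_1+|b|)\,]$ over all representations $f(x)=\E[a\,\sigma(w\cdot x+b)]$ on $\Omega$. All our lower bounds use the target
\[
f_d(x)=\frac1d\|x\|_2^2 .
\]
Since $s^2=2\int_0^1\sigma(s-b)\,db$ on $[0,1]$, we have $\bn{f_d}\le3$.

For a path $\cP$, let $\theta(\cP)$ be the product of its edge weights, and let $\nl(\cP)$ be the number of neurons on it. The \emph{weighted path norm} of \cite{EMWang,LLM} is
\begin{equation}\label{eq:norm}
\pn\theta=\sum_v \nu_v\,(\|w_v\|_1+|b_v|),
\qquad
\nu_v=\sum_{\cP:\,v\to t}3^{\nl(\cP)}|\theta(\cP)| .
\end{equation}

Let $\cD$ be a distribution on $\Omega$, let $f^*:\Omega\to[0,1]$, and let $\cT$ denote truncation to $[0,1]$. The population risk is $R_\cD(\theta)=\frac12\E_{x\sim\cD}(\cT f(x;\theta)-f^*(x))^2$. The empirical risk $R_S(\theta)$ is the corresponding average over $n$ independent samples. We use two known results.

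\begin{prop}\label{prop:known}
\begin{enumerate}
\item (Two-layer approximation \cite{EMWu}; see \cite[Theorem 4]{LLM}.) For every Barron function $f^*$, distribution $\cD$ and $m\ge1$, there is $g(x)=\sum_{i=1}^m a_i\sigma(w_i\cdot x+b_i)$ with
\[
\|g-f^*\|_{L^2(\cD)}^2\le \frac{3\bn{f^*}^2}{m},
\qquad
\sum_{i=1}^m|a_i|(\|w_i\|_1+|b_i|)\le2\bn{f^*}.
\]
\item (A posteriori estimate \cite[Theorems 2 and 5]{LLM}.) Put $\lambda_d=10\sqrt{\log(2d+2)}$. On any architecture, with probability at least $1-\delta$, all $\theta$ satisfy
\[
|R_\cD(\theta)-R_S(\theta)|\le\frac{\lambda_d(\pn\theta+1)+\sqrt{\log(4/\delta)}}{\sqrt n}.
\]
\end{enumerate}
\end{prop}

The second statement appears in \cite{LLM} under their shortcut assumption. Its proof there uses only their Rademacher bound, which is proved for all graphs.

\section{Effective Width and Shortcut Width}\label{sec:width}

\subsection{Two Invariants of a DAG}

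\begin{defi}[Effective width]
A vertex $v$ \emph{dominates} $u$, written $u\preceq v$, if every path from $u$ to $t$ contains $v$. A set $A$ of neurons is an \emph{antichain} if no member dominates another. It is \emph{linked} if there are $|A|$ vertex-disjoint paths that start at ports and end at the members of $A$. The \emph{effective width} $\kappa=\kappa(G)$ is the largest size of a linked antichain.
\end{defi}

Linkage is a rank condition. By Lindstr\"om's lemma \cite{Lindstrom}, $A$ is linked exactly when the transfer matrix from the ports to $A$ in the linearized network has rank $|A|$ for generic weights. This linearized network is the \emph{symbol} of \cite{LLM}. Domination records that an inactive neuron erases the contribution of every vertex it dominates.

\begin{defi}[Shortcut width]
The \emph{stem} of a path is its initial part, up to and including its first neuron. For $J\ge1$, a \emph{$J$-fan} is a family of paths from ports to $t$ such that each path contains between $1$ and $J$ neurons, and its stem meets no other path of the family. The \emph{shortcut width} $\tau_J=\tau_J(G)$ is the largest size of a $J$-fan.
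\end{defi}

\subsection{Several Properties of the Invariants}

\begin{prop}\label{prop:graph}
\begin{enumerate}
\item (Tree) The relation $\preceq$ is the ancestor relation of a tree rooted at $t$, called the dominator tree.
\item (Covering) There are a linked antichain $A$ and a vertex set $Z$, with $\kappa/2\le|A|=|Z|\le\kappa$, such that every neuron reachable from a port by a path avoiding $Z$ dominates a member of $A$. Both sets can be found in polynomial time.
\item (Comparison) $\tau_1\le\tau_2\le\dots\le\kappa$, and $\kappa$ is at most the number of ports.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app}. In particular, $\kappa$ can be computed efficiently up to a factor of two.

\subsection{Examples}

\begin{exam}[Two-layer and fully connected networks]
Take $L$ hidden layers, the first of which consists of $m_1$ ports. Then $\kappa=m_1$. Moreover $\tau_J=m_1$ for $J\ge L$, and $\tau_J=0$ for $J<L$.
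\end{exam}

\begin{exam}[ResNet and DenseNet]\label{ex:res}
The ports are the $D$ coordinates of the initial state, and $\kappa=\min\{D,N\}$. Feeding each neuron from its own coordinate, and collecting the results in one further coordinate, gives $\tau_1\ge\min\{D-1,N\}$.
\end{exam}

\begin{exam}[Residual chain]\label{ex:reschain}
Let $y_0=0$ and $y_l=y_{l-1}+a_l\sigma(\alpha_ly_{l-1}+w_l\cdot x+b_l)$ for $l\le N$, with output $y_N$. Every neuron is a port, and $\kappa=\tau_1=N$. The networks of \cite{LLM} contain this graph. Their state is required to grow with $d$, so that their shortcuts can carry a copy of $x$ to every neuron.
\end{exam}

\begin{exam}[Plain chain]\label{ex:chain}
Take the path $v_1\to\dots\to v_N\to t$, where the $v_l$ are neurons and all vertices are ports. It computes the max-min strings of Hanin and Sellke \cite{HS}, which approximate every continuous function as $N\to\infty$. Nevertheless $\kappa=1$.
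\end{exam}

\begin{exam}[Double chain]
Take $N/2$ layers of two neurons, all of them ports. Join consecutive layers completely, and join the last layer to $t$. Then $\kappa=N$, but $\tau_J\le2J$. So the two invariants can be far apart.
\end{exam}

\section{Main Results}\label{sec:main}

\subsection{Setup}

The \emph{dimension-free approximation error} of $G$ is
\[
\cE(G,Q)=\sup_{d,\;\cD}\ \sup_{\bn{f^*}\le1}\ \inf_{\pn\theta\le Q}\|f(\cdot;\theta)-f^*\|^2_{L^2(\cD)},
\qquad \cE(G)=\cE(G,\infty).
\]
We denote by $\theta_{S,\lambda}$ a minimizer of the regularized risk
\begin{equation}\label{eq:reg}
R_S(\theta)+\frac{\lambda}{\sqrt n}\pn\theta .
\end{equation}
A minimizer exists. Indeed, by positive homogeneity, any network can be rewritten with the same function and norm and with all parameters bounded by $\max\{1,\pn\theta\}$.

\subsection{Main Theorems}

Each theorem holds for every architecture $G$.

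\begin{thm}[Approximation error]\label{thm:approx}
\[
\frac{c}{\kappa\log^2(2N/\kappa)}\le\cE(G)\le\frac{24}{\kappa}.
\]
\end{thm}

The lower bound comes from the following estimate in a fixed dimension.

\begin{thm}[Curse of dimensionality]\label{thm:cod}
If $d\ge32\kappa$, then for all parameters $\theta$,
\[
\int_\Omega\big(f(x;\theta)-f_d(x)\big)^2dx\ \ge\ \frac{c\,\kappa}{d^2}\Big(\frac{2N}{\kappa}\Big)^{-192\kappa/d}.
\]
\end{thm}

Squared error $\varepsilon$ therefore requires $N\ge\frac\kappa2\big(c\kappa/(d^2\varepsilon)\big)^{d/(192\kappa)}$. When $\kappa=o(d)$, this is not bounded by any polynomial in $d$ and $1/\varepsilon$.

\begin{thm}[Approximation with bounded norm]\label{thm:norm}
If $\tau_J\ge1$, then $\cE(G,4\cdot3^J)\le3/\tau_J$. Conversely, if $1\le Q\le3^J/24$, then
\[
\cE(G,Q)\ge\frac{c}{Q^2(1+\tau_J)}.
\]
\end{thm}

\begin{thm}[A priori estimate]\label{thm:apriori}
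Let $f^*:\Omega\to[0,1]$ be a Barron function, and let $\lambda\ge\lambda_d$. With probability at least $1-\delta$, for every $J$ with $\tau_J\ge1$,
\[
R_\cD(\theta_{S,\lambda})\le\frac{3\bn{f^*}^2}{2\tau_J}
+\frac{2\lambda\big(4\cdot3^J\bn{f^*}+1\big)+2\sqrt{\log(4/\delta)}}{\sqrt n}.
\]
\end{thm}

\begin{thm}[Converse]\label{thm:converse}
Let $K,m\ge1$. Suppose that for every $d$ there is $\lambda\ge1$ such that, for all $n$, all $\cD$ and all Barron functions $f^*:\Omega\to[0,1]$,
\begin{equation}\label{eq:AP}
R_\cD(\theta_{S,\lambda})\le K\Big(\frac{\bn{f^*}^2}{m}+\frac{\lambda(\bn{f^*}+1)}{\sqrt n}\Big)
\end{equation}
with probability at least $1/2$. Then $1+\tau_J\ge cm/K^3$ for $J=\lceil\log_3(CK)\rceil$.
\end{thm}

\begin{rmk}\label{rmk:log}
The logarithm in Theorem~\ref{thm:approx} cannot be removed entirely. Let $\kappa$ be even, and take $\kappa$ plain chains of length $L=N/\kappa$ with a common output. A sum of $r$ ReLU units with positive coefficients is a maximum of $2^r$ affine functions. Hence each chain can contribute $\lfloor\log_2(L+1)\rfloor$ units of one sign. Use half of the chains for each sign. Proposition~\ref{prop:known} then gives $\cE(G)\le C/(\kappa\log(2N/\kappa))$.
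\end{rmk}

\section{Proof of Theorems and Applications}\label{sec:proofs}

\subsection{Approximation Error: Upper Bounds}

In a general graph, the routes that feed the neurons may cross the routes that collect their outputs. We let the two kinds of signal share vertices, at different scales.

\begin{lem}\label{lem:simulate}
Every two-layer network of width $m<\kappa/4$ is a uniform limit on $\Omega$ of networks on $G$.
\end{lem}

\begin{proof}
Let $A$ be a linked antichain of size $\kappa$. We first thin it out by a vertex cover argument, as in the work of Daligault and Thomass\'e on trees with many leaves \cite{DT}.

For $a\in A$, let $\Gamma(a)$ be the set of vertices of $A\cup\{t\}$ reachable from $a$ by a path of positive length with no interior vertex in $A$. If $t\notin\Gamma(a)$, then $|\Gamma(a)|\ge2$, because a sole member would dominate $a$. In this case mark one pair in $\Gamma(a)$. Keep each member of $A$ independently with probability $1/2$, and then delete one member from each marked pair that was kept. On average at least $\kappa/2-\kappa/4$ members remain. So there is a set $A'=\{a_1,\dots,a_k\}\subset A$ with $k=m+1$ that contains no marked pair.

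From any $a\in A$ we can move to $t$ or to a member of $\Gamma(a)\setminus A'$. Repeating this move shows that each $a_i$ has a path to $t$ that meets $A'$ only at $a_i$.

Choose disjoint paths $\cP_i$ from ports to the $a_i$, and treat the neurons outside $A'$ as linear for the moment. Give weight $1$ to the edges of the $\cP_i$, weight $\varepsilon\gamma_i$ to all edges leaving $a_i$, and weight $\eta>0$ to all other edges. Inject an affine function $\ell_i(x)$ at the first vertex of $\cP_i$, and nothing elsewhere. With $z_i=z_{a_i}$, we obtain
\[
z_i=\sum_jM_{ij}\ell_j+\varepsilon\sum_jB_{ij}\gamma_j\sigma(z_j),
\qquad
f=\sum_j\beta_j\ell_j+\varepsilon\sum_jr_j\gamma_j\sigma(z_j).
\]
The coefficients $M,B,\beta,r$ depend only on $\eta$. The matrix $B$ is strictly triangular in topological order. Each $r_j$ is positive by the previous paragraph. Finally, $M$ tends to the identity as $\eta\to0$. Fix $\eta$ so that $M$ is invertible, and number $A'$ so that $\beta^{\mathsf T}M^{-1}$ either vanishes or has a nonzero last entry.

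Let $\sum_{i<k}c_i\sigma(g_i)$ be the given network, with each $g_i$ affine. Choose an affine $g_k$ with $\beta^{\mathsf T}M^{-1}g=0$, and set $c_k=0$, $\ell=M^{-1}g$ and $\gamma_i=c_i/r_i$. The first sum in $f$ now vanishes. As $\varepsilon\to0$, we have $z_i\to g_i$, and hence $f/\varepsilon\to\sum_ic_i\sigma(g_i)$, uniformly on $\Omega$. Since $t$ is linear, $f/\varepsilon$ is again a network function.

It remains to make the neurons outside $A'$ act linearly on $\Omega$. Add a large constant to the bias of each such neuron, and cancel it in the biases of its successors.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:approx}]
For $\kappa\ge8$, apply Lemma~\ref{lem:simulate} and Proposition~\ref{prop:known} with $m=\lceil\kappa/4\rceil-1\ge\kappa/8$. For $\kappa<8$, the zero network has error at most $1$.
\end{proof}

\begin{lem}\label{lem:fan}
Let $m\le\tau_J$, let $g(x)=\sum_{i=1}^ma_i\sigma(w_i\cdot x+b_i)$, and put $\beta_i=|a_i|(\|w_i\|_1+|b_i|)$. Then $g=f(\cdot;\theta)$ on $\Omega$ for some $\theta$ with $\pn\theta\le2\cdot3^J\sum_i\beta_i$.
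\end{lem}

\begin{proof}
Take a $J$-fan of size $m$. Let $H$ be the union of the parts of its paths that follow the stems, so that $H$ meets no stem. At each vertex of $H$ other than $t$, keep the first edge of a path in $H$ to $t$ with the fewest neurons. The kept edges form a tree. Let $u_i$ be the vertex following the $i$th stem. Its path to $t$ in this tree has at most $J-1$ neurons.

Give weight $1$ to the edges of the tree and of the stems. Inject $w_i\cdot x+b_i$ at the start of the $i$th stem, and give weight $a_i$ to the edge from that stem to $u_i$. For each $i$, add $\beta_i$ to the bias of $u_i$ and subtract $\beta_i$ from the bias of $t$. Set all other parameters to zero.

The signals $a_i\sigma(w_i\cdot x+b_i)+\beta_i$ are nonnegative on $\Omega$. The neurons of $H$ therefore transmit their sums unchanged, and the output is $g$. The norm is at most $(3^J+3^{J-1}+1)\sum_i\beta_i$.
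\end{proof}

Together with Proposition~\ref{prop:known}, this proves the upper bound in Theorem~\ref{thm:norm}.

\subsection{Level Sets of a Network}

\begin{lem}\label{lem:structure}
Let $q=8\kappa\le d$, and fix $\theta$. There is a partition of $\R^d$ into at most $(1+N/q)^{2q}$ Borel sets $X_\omega$, each with an associated subspace $U_\omega$ of dimension $d-q$, that has the following property. For every $x_0\in X_\omega$, the set $X_\omega\cap(x_0+U_\omega)$ is cut out of $x_0+U_\omega$ by at most $N$ affine inequalities, strict or not, and $f(\cdot;\theta)$ is constant on it.
\end{lem}

\begin{proof}
\emph{Step 1: checkpoints.} Take $A$ and $Z$ from Proposition~\ref{prop:graph}. Let $T$ be the set of vertices that dominate a member of $A\cup Z$. It is a subtree of the dominator tree, it contains the root, and its leaves lie in $A\cup Z$. Let $B$ consist of $A\cup Z\cup\{t\}$ and the at most $2\kappa-1$ vertices with two or more children in $T$. Then $|B|\le4\kappa$.

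From each member of $B$, climb towards the root and stop just before the next member of $B$. The resulting \emph{segments} partition $T$. Call the ends of the segments \emph{checkpoints}, and let $O$ be the set of checkpoints. Then $|O|\le q$ and $Z\cup\{t\}\subset O\subset T$.

We claim that for $v\in T\setminus O$, the first checkpoint on any path from $v$ to $t$ is the upper end of the segment of $v$. The parent $v'$ of $v$ is not in $B$, so $v$ is its only child in $T$. The path contains $v'$. Suppose that $u\in T$ lies on it strictly between $v$ and $v'$. Any path from $u$ to $t$ can be prefixed by the part from $v$ to $u$, so it contains $v'$. Thus $u$ is a proper descendant of $v'$ in $T$, and so $u\preceq v$. This contradicts acyclicity. Hence $v'$ is the next vertex of $T$ on the path, and the claim follows by iteration.

\emph{Step 2: each checkpoint computes a max-min string.} Order the checkpoints topologically. For $o\in O$, let $H_o$ consist of $o$ and all vertices on paths from a port to $o$ that meet $O$ only at $o$. If $u\notin H_o$ has an edge into $H_o$, then every path from a port to $u$ meets $O$. So $h_u$ is a continuous function of the values at the checkpoints before $o$. We regard all such contributions as biases.

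A neuron $v\in H_o\setminus\{o\}$ is reachable from a port by a path avoiding $Z$. Hence $v\in T\setminus O$ by Proposition~\ref{prop:graph}, and by Step 1, $o$ is the upper end of its segment. The neurons of $H_o$ therefore form a chain $u_1\prec\dots\prec u_L\preceq o$, where $L=L_o$. Moreover, no neuron belongs to two of the sets $H_o$, so $\sum_oL_o\le N$.

Every path from $u_i$ to a later member of the chain, or to $o$, passes through $u_{i+1}$ when $i<L$. Thus
\[
z_{u_1}=e_1(x),\qquad z_{u_{i+1}}=\alpha_i\sigma(z_{u_i})+e_{i+1}(x),\qquad h_o=\alpha_L\sigma(z_{u_L})+e_{L+1}(x),
\]
with affine functions $e_i$. If $L=0$, then $h_o$ is itself affine. Multiplication by a scalar and addition of an affine function distribute over maxima and minima, possibly exchanging the two. By induction, $h_o=g_L$, where
\begin{equation}\label{eq:string}
g_0=\ell_0,\qquad g_i=\op_i(\ell_i,g_{i-1}),\qquad \op_i\in\{\max,\min\},
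\end{equation}
and the $\ell_i$ are affine. The operations $\op_i$ and the linear parts of the $\ell_i$ depend only on $\theta$. Only the constant terms depend on the earlier checkpoint values.

\emph{Step 3: labels.} Order the numbers $\ell_0(x),\dots,\ell_L(x)$ strictly, breaking ties by index. Then \eqref{eq:string} selects one entry $\ell_j$, the \emph{winner}. The entry $\ell_j$ wins exactly when it beats each $\ell_i$ with $i>j$ under $\op_i$ and, if $j>0$, beats $g_{j-1}$ under $\op_j$.

Suppose that $\op_j=\max$; the other case is symmetric. Unwinding \eqref{eq:string} from $j-1$ downwards shows that $g_{j-1}<\ell_j$ exactly when there is an index $j'<j$ such that
\begin{itemize}
\item for $j'<i<j$, we have $\ell_i<\ell_j$ if $\op_i=\max$, and $\ell_i>\ell_j$ if $\op_i=\min$;
\item $\ell_{j'}<\ell_j$, and either $j'=0$ or $\op_{j'}=\min$.
\end{itemize}
This index is unique. Call $(j,j')$ the \emph{label} of $x$ at $o$, with $j'=0$ when $j=0$. There are at most $(L+1)^2$ labels. Having a given label is equivalent to at most $L$ inequalities between the $\ell_i(x)$.

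\emph{Step 4: the partition.} Let $X_\omega$ be the set of inputs whose list of labels is $\omega$. It is a Borel set. By the inequality of arithmetic and geometric means, the number of lists is at most $\prod_o(L_o+1)^2\le(1+N/q)^{2q}$. Let $U_\omega$ be a subspace of dimension $d-q$ on which the linear parts of all the winners specified by $\omega$ vanish.

Fix $x_0\in X_\omega$, and freeze all constant terms at their values for $x_0$. The labels then give at most $N$ affine inequalities. Let $x\in x_0+U_\omega$, and suppose that $x$ and $x_0$ have the same values at all checkpoints before $o$. Then $x$ has the prescribed label at $o$ exactly when it satisfies the frozen inequalities for $o$. In that case $h_o(x)=\ell_j(x)=\ell_j(x_0)=h_o(x_0)$. By induction on $o$, the point $x$ lies in $X_\omega$ exactly when it satisfies all the frozen inequalities, and then $h_t(x)=h_t(x_0)$.
\end{proof}

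\subsection{Approximation Error: Lower Bounds}

Rademacher and Vempala \cite[Theorem 6]{RV} bounded the variance of $\|x\|_2^2$ on a polytope from below by repeatedly decomposing it into pyramids. Their bound loses a factor $e^{-Ck}$ for $d^k$ facets, which is too much here. We use a version of their basic step that tracks the logarithm of the volume and can be iterated any number of times. Below, $\vol$ denotes volume in the affine hull.

\begin{lem}\label{lem:pyramid}
Let $P\subset\R^d$ be a polytope of dimension $r\ge2$ with at most $F$ facets, and let $x$ be uniform on $P$. There is a random polytope $P'\subset P$, determined by $x$, of dimension $r-1$ and with at most $F$ facets, such that $x$ is uniform on $P'$ conditionally on $P'$, and
\begin{align}
\Var\big(\E[\|x\|_2^2\mid P']\big)&\ge(2\pi e)^{-2}(\vol P)^{4/r},\label{eq:gain}\\
\E\log\vol P'&\ge\log\vol P-\log\frac{eF}{r}-\frac12\log\E\big[\|u'\|_2^2-\|u\|_2^2\big].\label{eq:loss}
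\end{align}
Here $u$ and $u'$ are the points of $P$ and $P'$ nearest to the origin.
\end{lem}

\begin{proof}
Decompose $P$ into pyramids with apex $u$. A facet $\Phi$ whose affine hull is at distance $h_\Phi$ from $u$ is selected with probability $p_\Phi=h_\Phi\vol\Phi/(r\vol P)$. We can write $x=u+\rho(y-u)$, where $y$ is uniform on $\Phi$, and $\rho$ is independent of $(\Phi,y)$ with density $r\rho^{r-1}$ on $[0,1]$. Set $P'=u+\rho(\Phi-u)$. It determines $(\Phi,\rho)$, and it has the stated dimension, number of facets and conditional law. Since $u$ is the nearest point,
\begin{equation}\label{eq:nearest}
u\cdot(v-u)\ge0\qquad\text{for all } v\in P.
\end{equation}

We have $\E[\|x\|_2^2\mid P']=\|u\|_2^2+2\alpha_\Phi\rho+\beta_\Phi\rho^2$, where $\alpha_\Phi\ge0$ by \eqref{eq:nearest} and $\beta_\Phi=\E[\|y-u\|_2^2\mid\Phi]$. The variables $\rho$ and $\rho^2$ are positively correlated, and a direct computation gives $\Var(\rho^2)=\frac{4}{r(r+4)}(\E\rho^2)^2$. Conditioning on $\Phi$, we find
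\[
\Var\big(\E[\|x\|_2^2\mid P']\big)\ge\E[\beta_\Phi^2]\Var(\rho^2)\ge\frac{4}{r(r+4)}\big(\E\|x-u\|_2^2\big)^2 .
\]
The Gaussian maximizes entropy for a given second moment, so $\E\|x-u\|_2^2\ge\frac{r}{2\pi e}(\vol P)^{2/r}$. This proves \eqref{eq:gain}.

For \eqref{eq:loss}, write
\[
\vol P'=\rho^{r-1}\vol\Phi=\frac{\rho^r\,r\,p_\Phi}{\rho h_\Phi}\vol P .
\]
Here $\E\log\rho^r=-1$ and $\E\log p_\Phi\ge-\log F$. By \eqref{eq:nearest}, we also have $(\rho h_\Phi)^2\le\|u'-u\|_2^2\le\|u'\|_2^2-\|u\|_2^2$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cod}]
Put $q=8\kappa\le d/4$ and $\Lambda=\log(1+N/q)$. Let $x$ be uniform on $\Omega$, and let $X_\omega$ be the set of Lemma~\ref{lem:structure} that contains it. Let $y\in\R^q$ be the projection of $x$ on $U_\omega^\perp$, in orthonormal coordinates. Let $P_0$ be the closure of $\Omega\cap X_\omega\cap(x+U_\omega)$.

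By Fubini's theorem, the pair $(\omega,y)$ has density $\vol_{d-q}P_0$, and given this pair, $x$ is uniform on $P_0$. Almost surely, $P_0$ is a polytope of dimension $d-q$ with at most $F=N+2d$ facets. There are at most $e^{2q\Lambda}$ values of $\omega$, and $\|y\|_2^2\le d$. The entropy of $(\omega,y)$ therefore satisfies
\begin{equation}\label{eq:entropy}
-\E\log\vol P_0\le2q\Lambda+\frac q2\log\frac{2\pi ed}{q}.
\end{equation}

Apply Lemma~\ref{lem:pyramid} repeatedly to obtain $P_0\supset P_1\supset\dots\supset P_q$, of dimensions $r_i=d-q-i\ge d/2$. Let $\cF_i$ be generated by $\omega,y,P_1,\dots,P_i$. Let $u_i$ be the point of $P_i$ nearest to the origin, and put $\delta_i=\E[\|u_{i+1}\|_2^2-\|u_i\|_2^2]$. These increments telescope, so $\sum_i\delta_i\le d$. Since $\log\delta\le\log(d/q)+q\delta/d$, we have for $i\le q$
\[
\frac12\sum_{j<i}\log\delta_j\le\frac q2\log\frac{ed}{q}.
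\]
Also $\log(eF/r_j)\le\log(4e)+\Lambda$. Adding \eqref{eq:entropy} and the inequalities \eqref{eq:loss} gives
\[
-\E\log\vol P_i\le3q\Lambda+q\Big(\log\frac dq+5\Big)\le3q\Lambda+2d .
\]
By Jensen's inequality and $r_i\ge d/2$, it follows that $\E(\vol P_i)^{4/r_i}\ge e^{-16}e^{-24q\Lambda/d}$.

The value $f(x;\theta)$ is $\cF_0$-measurable by Lemma~\ref{lem:structure}. The increments of the martingale $\E[\|x\|_2^2\mid\cF_i]$ are orthogonal, so \eqref{eq:gain} yields
\[
\E\big(f(x;\theta)-f_d(x)\big)^2\ge\frac1{d^2}\E\Var\big(\|x\|_2^2\mid\cF_0\big)
\ge\frac{c}{d^2}\sum_{i<q}\E(\vol P_i)^{4/r_i}\ge\frac{cq}{d^2}e^{-24q\Lambda/d}.
\]
Finally, $e^\Lambda\le2N/\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:approx}]
Apply Theorem~\ref{thm:cod} with $d=\lceil32\kappa\log_2(2N/\kappa)\rceil$. The last factor in its bound is then at least $2^{-6}$. The function $f_d/3$ has Barron norm at most $1$, and network functions can be rescaled at $t$.
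\end{proof}

\subsection{Lower Bound for the Weighted Path Norm}

We next normalize the path weights into a Markov chain, an idea of Barron and Klusowski \cite{BK}. We couple the paths from all ports so that they form one tree, in which fans can be found.

\begin{lem}\label{lem:tree}
Let $Q\ge1$, $3^J\ge8Q$ and $d\ge2600\,Q^2(1+\tau_J)$. If $\pn\theta\le Q$, and $g$ is either $f(\cdot;\theta)$ or $\cT f(\cdot;\theta)$, then
\[
\int_\Omega(g-f_d)^2dx\ge\frac1{2880\,d}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: a test function.} With $\nu_v$ as in \eqref{eq:norm}, put $\mu_i=\sum_v\nu_v|w_{v,i}|$, so that $\sum_i\mu_i\le Q$. Let $I=\{i:\mu_i\le2Q/d\}$. Then $|I|\ge d/2$ and $\sum_{i\in I}\mu_i^2\le2Q^2/d$. Define
\[
\varphi(s)=s(1-s)(2s-1),\qquad\psi(s)=-\varphi'(s)=6s^2-6s+1,\qquad\Psi(x)=\sum_{i\in I}\psi(x_i).
\]
On $[0,1]$, both $\varphi$ and $\psi$ have mean zero, $|\varphi|\le1/10$, and $\varphi$ vanishes at the endpoints. We compute
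\begin{equation}\label{eq:test}
\int_\Omega f_d\Psi=\frac{|I|}{30d}\ge\frac1{60},\qquad
\int_\Omega\Psi^2\le\frac d5,\qquad
\int_\Omega g\Psi=\sum_{i\in I}\int_\Omega\varphi(x_i)\,\partial_ig .
\end{equation}
We will show that $|\int_\Omega g\Psi|\le1/120$. The Cauchy--Schwarz inequality then gives $\int_\Omega(g-f_d)^2\ge5/(120^2d)$, which is the claim.

\emph{Step 2: a random tree.} By the chain rule, for almost every $x$,
\[
\nabla g(x)=\sum_v\sum_{\cP:\,v\to t}\theta(\cP)\chi_\cP(x)\,w_v .
\]
Here $\chi_\cP(x)$ is the indicator that $z_u>0$ for all neurons $u$ of $\cP$ and, in the truncated case, that $0<f(x;\theta)<1$. It depends on $\cP$ only through its set of neurons.

Discard the vertices with $\nu_v=0$, which contribute nothing. Let each remaining $v\ne t$ independently choose one successor $u$, with probability proportional to $|\theta_{uv}|\nu_u$. Let $\cP_v$ be the resulting path from $v$ to $t$. The transition probabilities telescope, so $\cP_v=\cP$ with probability $3^{\nl(\cP)}|\theta(\cP)|/\nu_v$. Hence
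\begin{equation}\label{eq:grad}
\nabla g(x)=\E_{\rm tree}\sum_{v\text{ a port}}3^{-\nl(\cP_v)}\chi_{\cP_v}(x)\sgn\theta(\cP_v)\,\nu_vw_v .
\end{equation}

\emph{Step 3: the contribution of one tree.} Fix the tree, and insert its term of \eqref{eq:grad} into \eqref{eq:test}. The ports with $\nl(\cP_v)>J$ contribute at most $3^{-J-1}Q/10\le1/240$ in absolute value.

For $1\le j\le J$, group the ports with $\nl(\cP_v)=j$ according to the first neuron of $\cP_v$, and pick one path from each group. If the stem of one picked path met another, the two would agree from that vertex on. Both have exactly $j$ neurons, so they would have the same first neuron. The picked paths therefore form a $J$-fan, and there are at most $\tau_J$ groups at level $j$. The ports with $j=0$ form a single group.

The indicator $\chi_{\cP_v}$ is the same throughout a group $\Gamma$. Let $\xi_\Gamma\in\R^I$ be the restriction to $I$ of $\sum_{v\in\Gamma}\sgn\theta(\cP_v)\nu_vw_v$. The functions $\varphi(x_i)$ are orthogonal, so a group at level $j$ contributes at most
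\[
3^{-j}\int_\Omega\Big|\sum_{i\in I}\xi_{\Gamma,i}\varphi(x_i)\Big|\,dx\le\frac{3^{-j}}{10}\|\xi_\Gamma\|_2 .
\]
Since $\sum_\Gamma|\xi_{\Gamma,i}|\le\mu_i$, the groups at one level satisfy
\[
\sum_\Gamma\|\xi_\Gamma\|_2\le\Big((1+\tau_J)\sum_{i\in I}\mu_i^2\Big)^{1/2}\le Q\sqrt{\frac{2(1+\tau_J)}d}\le\frac1{36}.
\]
All levels $j\le J$ together contribute at most $\frac32\cdot\frac1{360}=\frac1{240}$. Averaging over the tree gives $|\int_\Omega g\Psi|\le1/120$.
\end{proof}

The lower bound in Theorem~\ref{thm:norm} follows by taking the target $f_d/3$. Multiply the network by $3$, and apply Lemma~\ref{lem:tree} with $3Q$ in place of $Q$ and the smallest admissible $d$.

\subsection{A Priori Estimates and Their Converse}

\begin{proof}[Proof of Theorem~\ref{thm:apriori}]
We follow the comparison argument of \cite{EMWu,LLM}. By Lemma~\ref{lem:fan} and Proposition~\ref{prop:known}, there is $\tilde\theta$ with $\pn{\tilde\theta}\le4\cdot3^J\bn{f^*}$ and $R_\cD(\tilde\theta)\le3\bn{f^*}^2/(2\tau_J)$. Put $\Delta=(\lambda+\sqrt{\log(4/\delta)})/\sqrt n$. On the event of the a posteriori estimate,
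\begin{align*}
R_\cD(\theta_{S,\lambda})&\le R_S(\theta_{S,\lambda})+\frac\lambda{\sqrt n}\pn{\theta_{S,\lambda}}+\Delta\\
&\le R_S(\tilde\theta)+\frac\lambda{\sqrt n}\pn{\tilde\theta}+\Delta
\le R_\cD(\tilde\theta)+\frac{2\lambda}{\sqrt n}\pn{\tilde\theta}+2\Delta .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Set
\[
Q=32\cdot5760\,K,\qquad J=\lceil\log_3(8Q)\rceil,\qquad d=\lceil2600\,Q^2(1+\tau_J)\rceil .
\]
Take $f^*=f_d$ and the uniform distribution. With $\lambda$ as in the hypothesis, choose an integer $n$ such that $2/(Qd)\le\lambda/\sqrt n\le4/(Qd)$.

The constant network $1/3$ has norm $1/3$ and expected empirical risk $\frac12\Var f_d=\frac2{45d}$. By Markov's inequality, its empirical risk is at most $1/d$ with probability at least $43/45$. On this event, comparison in \eqref{eq:reg} gives
\[
\pn{\theta_{S,\lambda}}\le\frac13+\frac{\sqrt n}{\lambda d}\le Q ,
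\]
and Lemma~\ref{lem:tree} gives $R_\cD(\theta_{S,\lambda})\ge1/(5760d)$. With positive probability \eqref{eq:AP} holds as well. Since $\bn{f_d}\le3$,
\[
\frac1{5760\,d}\le\frac{9K}m+\frac{16K}{Qd}=\frac{9K}m+\frac1{11520\,d}.
\]
Therefore $m\le CKd\le CK^3(1+\tau_J)$.
\end{proof}

\subsection{Applications to Shortcut Connections}

We first identify all architectures for which the conclusions of \cite{LLM} hold.

\begin{cor}[Characterization]
Consider a sequence of architectures with $N\to\infty$. In the statements below, all constants are uniform along the sequence, and $N$ is sufficiently large. We have $\cE(G)=O(1/N)$ if and only if $N=O(\kappa)$. Moreover, the following are equivalent:
\begin{enumerate}
\item $N=O(\tau_J)$ for some fixed $J$;
\item $\cE(G,Q)=O(1/N)$ for some fixed $Q$;
\item the a priori estimate \eqref{eq:AP} holds with $m=N$ and some fixed $K$.
\end{enumerate}
\end{cor}

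\begin{proof}
If $\cE(G)=O(1/N)$, Theorem~\ref{thm:approx} gives $N/\kappa=O(\log^2(2N/\kappa))$, so $N/\kappa$ is bounded. The reverse implication is the upper bound of that theorem. Theorem~\ref{thm:norm} gives the equivalence of 1 and 2. Theorems~\ref{thm:apriori} and~\ref{thm:converse} give the equivalence of 1 and 3.
\end{proof}

In a chain, the rate is set by the number of shortcuts, and the number of neurons enters only through a logarithm.

\begin{cor}[The value of shortcuts]
Let $G$ be the plain chain of Example~\ref{ex:chain} with $s$ additional edges. Then
\[
\cE(G)\ge\frac{c}{(s+1)\log^2(2N)}.
\]
If $s\ge1$ and these edges join distinct neurons to $t$, then $\cE(G,12)\le3/s$.

For $d\ge32$, the plain chain needs at least $\frac12\big(c/(d^2\varepsilon)\big)^{d/192}$ neurons to approximate $f_d$ in $L^2(\Omega)$ with squared error $\varepsilon$. The residual chain of Example~\ref{ex:reschain} needs at most $\lceil27/\varepsilon\rceil$.
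\end{cor}

\begin{proof}
We have $v_l\prec v_{l+1}$ unless an additional edge leaves $v_l$. The neurons therefore split into at most $s+1$ chains of the dominator tree, and $\kappa\le s+1$. Edges from distinct neurons to $t$ form a $1$-fan. Now apply Theorems~\ref{thm:approx}--\ref{thm:norm}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For dimension-free approximation of Barron functions, every architecture behaves, up to logarithms, like a two-layer network of width $\kappa$. Under a bound on the weighted path norm, the shortcut width takes the place of $\kappa$. This turns the sufficient condition of \cite{LLM} into a necessary and sufficient one.

Earlier lower bounds concern particular graphs or qualitative universality. Layered ReLU networks of width $d$ are not universal \cite{HS}. A first hidden layer with fewer than $d$ neurons leaves a direction in which the network is constant \cite{SRV}. Even with skip connections, $d$ neurons are too few for universality \cite{CWW}. Lemma~\ref{lem:structure} goes beyond the constant-direction argument, since it also applies to universal graphs in which every neuron reads the whole input. Sharp rates in a fixed dimension are known for shallow networks \cite{SX}. We are not aware of earlier matching bounds for Barron functions on general graphs.

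Three limitations remain. The lower bounds use dimensions larger than the relevant width. This is needed: a ResNet with $d+1$ state coordinates has $\kappa\le d+1$, yet its error in dimension $d$ is $O(1/N)$. Next, the optimal power of the logarithm in Theorem~\ref{thm:approx} lies between one and two by Remark~\ref{rmk:log}, and we have not determined it. Finally, the two bounds in Theorem~\ref{thm:norm} differ by a factor polynomial in $Q$, so they are not sharp when the norm is allowed to grow.

\appendix
\section{Properties of the Invariants}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
1. Domination is a partial order with greatest element $t$. Suppose that $v$ and $v'$ both dominate $u$, and that $v$ comes first in a topological order. Prefix any path from $v$ to $t$ by a path from $u$ to $v$. The result contains $v'$, necessarily after $v$. Hence $v\preceq v'$, and the dominators of $u$ form a chain.

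2. The linked sets are the independent sets of a matroid \cite{Perfect}. In particular, all maximal linked subsets of a given set of neurons have the same size. Start with $A=\emptyset$ and scan the neurons in topological order. Add $v$ to $A$ if it dominates no current member and $A\cup\{v\}$ is linked. The result is a linked antichain, so $|A|\le\kappa$.

Let $Y$ consist of $A$ and all neurons that dominate no member of $A$. Each $v\in Y\setminus A$ was rejected because linkage failed. So $A$ is a maximal linked subset of $Y$, and hence a largest one. By Menger's theorem, some set $Z$ of $|A|$ vertices meets every path from a port to $Y$. This is the covering property.

Any linked antichain has at most $|A|$ members in $Y$. It has at most $|A|$ members outside $Y$, because two dominators of the same member of $A$ are comparable. Thus $\kappa\le2|A|$. The linkage tests and the set $Z$ are given by maximum flow computations.

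3. The first neurons of a fan are linked by the stems. None dominates another, since each path of the fan avoids the other stems. Hence $\tau_J\le\kappa$. The remaining claims follow from the definitions.
\end{proof}

\end{document}
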